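# Finite Feasibility of the Exponential Penalty Method for Convex–Concave Minimax Problems without the Slater Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strodiot and Nguyen (Ref. 1) proved that the trial solutions of the exponential penalty method for a nondifferentiable convex–concave minimax problem are eventually feasible, provided that the feasible sets are bounded and satisfy the Slater condition. We replace the Slater condition by a weaker condition (Q), and require only that the set of saddle points be nonempty and bounded. Conversely, if finite feasibility holds for all such payoff functions and all parameter sequences allowed in Ref. 1, then the constraints of one player satisfy (Q) as soon as the other player has a constraint that is active at one feasible point and inactive at another. Condition (Q) is strictly weaker than a linear error bound and contains a logarithmic factor that cannot be removed. For constraints that are finite maxima of differentiable convex functions, the error bound itself is necessary and sufficient. We also give an explicit feasibility threshold for bounded sets under the error bound, sharp in the Slater case, and a rate of convergence under (Q).

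**Key Words.** Exponential penalty method, saddle points, finite feasibility, constraint qualifications, error bounds.

## 1. Introduction

Let $f$ be a convex–concave function, and let $C$ and $D$ be sets described by convex inequalities. A penalty method approximates a saddle point of $f$ on $C\times D$ by unconstrained saddle points of modified functions. These approximations can be used as strategies of the underlying game only if they belong to $C\times D$. This paper determines when the exponential penalty method eventually produces such points.

Murphy (Ref. 2) obtained finite feasibility for differentiable convex programs. Strodiot and Nguyen (Ref. 1, Theorem 4.1) extended it to nondifferentiable minimax problems with bounded feasible sets. Both results assume the Slater condition.

The later work known to us retains an assumption of this kind. Auslender, Cominetti, and Haddou (Ref. 3) studied the primal and dual paths of a large class of penalties. Gonzaga and Castillo (Ref. 4) proved finite feasibility for two-parameter noncoercive penalties, under the Mangasarian–Fromovitz condition for smooth problems and the Slater condition for nonsmooth convex ones. Tatarenko and Nedić (Ref. 5) gave explicit feasibility thresholds for a Huber penalty and strictly feasible linear constraints. Li, Grigas, and Atamtürk (Ref. 6) bounded the constraint violation of the softplus penalty, again under the Slater condition.

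We ask which constraint systems make the conclusion of Ref. 1 true for every payoff function. Gould and Tolle (Ref. 7) asked the corresponding question for the existence of Lagrange multipliers. Our answer, Condition (Q), concerns the sum of the constraint functions that vanish on the whole feasible set. The idea of isolating these functions is classical (Ref. 8). So are the relations between multipliers, exact penalties, and error bounds (Refs. 9–11). Neither of the familiar conditions answers the present question: an example shows that the existence of multipliers for every convex objective is not sufficient, and that a linear error bound is not necessary.

Section 2 states the problem and Condition (Q). Section 3 contains three lemmas. Section 4 gives the characterization, its form for piecewise smooth constraints, explicit thresholds, and examples. Section 5 deals with the rate of convergence. The proofs are collected in Section 6. For convex analysis we follow Ref. 12.

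## 2. Problem Formulation and Assumptions

Let $g=(g_1,\dots,g_p)$ and $h=(h_1,\dots,h_q)$ be systems of real functions on $\mathbb R^n$ and $\mathbb R^m$, and put

$$C=\{x\mid g_i(x)\le0\text{ for all }i\},\qquad D=\{y\mid h_j(y)\le0\text{ for all }j\}.$$

**Problem (P).** Find $(\bar x,\bar y)\in C\times D$ such that $f(\bar x,y)\le f(\bar x,\bar y)\le f(x,\bar y)$ for all $(x,y)\in C\times D$.

We use the following assumptions:

(A1) $f:\mathbb R^n\times\mathbb R^m\to\mathbb R$ is convex in $x$ and concave in $y$;

(A2) all $g_i$ and $h_j$ are convex, and $C$ and $D$ are nonempty;

(A3) the solution set $S$ of Problem (P) is nonempty and bounded.

Assumption (A2) is in force throughout. We call $f$ *admissible* if it satisfies (A1) and (A3). Under (A1), $f$ is Lipschitz on bounded sets (Ref. 12, Theorem 35.1). If $C$ and $D$ are bounded, as in Ref. 1, then (A3) follows from the minimax theorem.

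The penalty parameters always satisfy $r\ge s\ge1$, and we write $\rho=r/s$.

**Problem $(\mathrm P_{r,s})$.** Find a saddle point on $\mathbb R^n\times\mathbb R^m$ of

$$F(x,y)=f(x,y)+\frac1s\Big\{\sum_{i=1}^p e^{rg_i(x)}-\sum_{j=1}^q e^{rh_j(y)}\Big\}.\tag{1}$$

Its solutions are called *trial solutions*. We shall often use the fact that the subdifferential of $s^{-1}e^{rg_i}$ at $x$ is $\rho e^{rg_i(x)}\partial g_i(x)$.

**Definition 2.1.** The pair $(g,h)$ has the *finite feasibility property* (FF) if, for every admissible $f$, there is $\rho_0$ such that trial solutions exist and all belong to $C\times D$ whenever $r/s\ge\rho_0$.

Equivalently, this conclusion holds for large $k$ along every sequence $(r_k,s_k)$ with $r_k/s_k\to\infty$. Theorems 3.2 and 4.1 of Ref. 1 therefore say that (FF) holds if $C$ and $D$ are bounded and both systems satisfy the Slater condition.

Let $I$ be the set of indices $i$ for which $g_i$ vanishes identically on $C$, and let $J$ be its complement. Define $I'$ and $J'$ in the same way for $h$. By averaging feasible points, we find $x^0\in C$, $y^0\in D$, and $\gamma>0$ such that

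$$g_j(x^0)\le-\gamma\quad(j\in J),\qquad h_j(y^0)\le-\gamma\quad(j\in J').\tag{2}$$

Put

$$G=\sum_{i\in I}g_i,\qquad \Omega=\{x\notin C\mid g_j(x)<0\text{ for all }j\in J\},\tag{3}$$

an empty sum being zero. The corresponding objects for $h$ are $H$ and $\Omega'$.

Suppose that $\bar x\in C$ and that $g_j(x)<0$ for all $j\in J$. Define

$$d_j(x)=-g_j(x),\qquad b_j(x,\bar x)=d_j(x)+\min_{u\in\partial g_j(x)}\langle u,x-\bar x\rangle.\tag{4}$$

Convexity gives $b_j(x,\bar x)\ge-g_j(\bar x)\ge0$. Set

$$R(x,\bar x)=\max\Big\{1,\ \max_{j\in J}\frac{1}{d_j(x)}\log\Big(e+\frac{b_j(x,\bar x)}{d_j(x)}\Big)\Big\},\tag{5}$$

with $R=1$ if $J$ is empty.

**Definition 2.2.** The system $g$ satisfies *Condition* (Q) if:

(Q1) $G>0$ on $\Omega$;

(Q2) there are no $\bar x\in C$, $x_k\in\Omega$, and $u_k\in\partial G(x_k)$ such that

$$x_k\to\bar x,\qquad u_k\to0,\qquad R(x_k,\bar x)\langle u_k,x_k-\bar x\rangle\to0.\tag{6}$$

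It satisfies the *error bound* (E) if, for each bounded set $B$, there is $c>0$ such that $G(x)\ge c\operatorname{dist}(x,C)$ on $\Omega\cap B$. The same definitions apply to $h$.

We have

$$\text{Slater condition}\ \Longrightarrow\ \text{(E)}\ \Longrightarrow\ \text{(Q)}.$$

The first implication holds because the Slater condition makes $I$ and $\Omega$ empty. The second holds because $G(x)\le\|u\|\operatorname{dist}(x,C)$ for every $u\in\partial G(x)$.

Finally, we call a constraint a *proper inequality* if it is active at some feasible point and inactive at another. A system that satisfies the Slater condition contains a proper inequality, unless its feasible set is the whole space.

## 3. Preliminary Results on Problem $(\mathrm P_{r,s})$

The first lemma shows that, under (Q1), the constraints indexed by $I$ can be replaced by their sum.

**Lemma 3.1.** If $g$ satisfies (Q1), then $G\ge0$ on $\mathbb R^n$ and

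$$C=\{x\mid G(x)\le0,\ g_j(x)\le0\text{ for all }j\in J\}.$$

To make the same replacement in the penalty function, define, for $\theta=1,2$,

$$\Phi^\theta(x,y)=f(x,y)+\theta\rho\,[G(x)-H(y)]+\frac1s\Big\{\sum_{j\in J}e^{rg_j(x)}-\sum_{j\in J'}e^{rh_j(y)}\Big\}.\tag{7}$$

**Lemma 3.2.** Let (A1) hold.

(a) A point of $C\times D$ is a trial solution if and only if it is an unconstrained saddle point of $\Phi^1$.

(b) Each constraint function is constant on the set of trial solutions. In particular, if one trial solution is feasible, all are.

(c) Suppose that $g$ and $h$ satisfy (Q1) and that a feasible trial solution exists. Then $G(x)=H(y)=0$ at every unconstrained saddle point $(x,y)$ of $\Phi^2$.

Part (b) is essentially Claim 6.4 of Ref. 1. The next lemma constructs the payoff functions needed to prove necessity.

**Lemma 3.3.** Let $(x_k,y_k)\to(\bar x,\bar y)$ and $(v_k,w_k)\to(0,0)$ in $\mathbb R^n\times\mathbb R^m$, and suppose that, for large $k$,

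$$\langle v_k,x_k-\bar x\rangle+\langle w_k,y_k-\bar y\rangle<0.\tag{8}$$

Then there is an admissible $f$ such that, for infinitely many $k$ and all $x,y$,

$$\begin{aligned}f(x,y_k)&\ge f(x_k,y_k)-\langle v_k,x-x_k\rangle,\\ f(x_k,y)&\le f(x_k,y_k)+\langle w_k,y-y_k\rangle.\end{aligned}\tag{9}$$

**Comment.** Interpolation of finitely many values and subgradients by a convex–concave function has been studied in performance estimation (Ref. 13). Here the values are not prescribed, and one function has to serve an infinite subsequence. We give a direct proof.

## 4. Main Result

We now characterize finite feasibility. The sets $C$ and $D$ may be unbounded and may have empty interior.

**Theorem 4.1.**

(a) If $g$ and $h$ satisfy (Q), then $(g,h)$ has property (FF).

(b) If $(g,h)$ has property (FF), then both systems satisfy (Q1). If, in addition, $h$ contains a proper inequality, then $g$ satisfies (Q). The same holds with $g$ and $h$ exchanged.

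In particular, if each system contains a proper inequality, then (FF) holds if and only if both systems satisfy (Q).

**Comment.** For (a), we show that infeasible saddle points of a localized version of $\Phi^1$ would satisfy (6). For (b), we start from a sequence satisfying (6) and choose $s_k=R(x_k,\bar x)$. The proper inequality of the second player then supplies the negative term needed in (8).

The following corollary makes precise the sense in which (Q) is the weakest replacement for the Slater condition.

**Corollary 4.1.** If $h$ satisfies the Slater condition and $D\ne\mathbb R^m$, then $(g,h)$ has property (FF) if and only if $g$ satisfies (Q). Consequently, a condition on constraint systems implies (Q) if it holds for all Slater systems with bounded feasible set and guarantees (FF) when imposed on both players.

For piecewise smooth constraints, the answer is simpler and no proper inequality is needed.

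**Theorem 4.2.** Suppose that every $g_i$ and $h_j$ is a maximum of finitely many differentiable convex functions. Then (FF) holds if and only if both systems satisfy (E). If all $g_i$ and $h_j$ are differentiable, then (FF) holds if and only if the constraints indexed by $I$ and $I'$ can be deleted without changing $C$ and $D$.

Thus, for differentiable constraints, the Slater condition is necessary up to redundant constraints. For nondifferentiable constraints it is not.

**Example 4.1.** Let $g_1(x)=\|Ax-a\|$ with $A\ne0$, and suppose that the other constraints hold strictly at a solution $x^0$ of $Ax=a$. Then $I=\{1\}$, and (E) holds. Indeed, from a point $x$ in a bounded part of $\Omega$, one reaches $C$ by projecting onto $\{Ax=a\}$ and then moving toward $x^0$; both steps have length $O(g_1(x))$. If the equations are written as pairs of opposite affine inequalities instead, then $G=0$ and (FF) fails.

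The functions indexed by $I$ need not be nonnegative. On $\mathbb R$, the system $g_1=x$, $g_2=\max\{-x/2,-2x\}$ has $G=\max\{x/2,-x\}$ and satisfies (E). Replacing $g_1$ by $3x$ destroys (Q1).

The next example shows that the logarithm in (5) cannot be removed.

**Example 4.2.** Fix $\alpha\ge0$. Put $\sigma(t)=t^2\,|\log|t||^{-\alpha}$ for $0<|t|\le1/2$, and $\sigma(0)=0$. For $x=(\xi,\zeta)\in\mathbb R^2$, let

$$g_1=\max_{|t|\le1/2}\sigma(t)(2t\xi-t^2-\zeta),\qquad g_2=2\sqrt{1+\xi^2}-2-\zeta,\qquad g_3=\zeta-\tfrac19 .$$

Let $h(y)=|y|-1$ on $\mathbb R$. For every $\alpha$, the set $C$ equals $\{\xi^2\le\zeta\le1/9\}$, every finite convex objective has Lagrange multipliers at its minimizers over $C$, and (E) fails. Property (FF) holds if and only if $\alpha\le1$. These assertions are verified in Section 6.

**Remark 4.1.** The proper inequality cannot be omitted from Theorem 4.1(b). Replace the system of Example 4.2 by the single constraint $\tilde g=\max\{g_1,g_2,g_3\}$. This constraint violates (Q), so (FF) fails with $h(y)=|y|-1$. However, (FF) holds with $h(y)=|y|$. This is also verified in Section 6.

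We turn to explicit thresholds. Let $C$ and $D$ be bounded, put $N=\max\{p,q\}$, and let $\Delta$ be an upper bound on $C\times D$ for both $f(x^0,y)-f(x,y)$ and $f(x,y)-f(x,y^0)$. Let $U$ and $V$ be the sets of points within distance one of $C$ and $D$. Let $L$ be a common Lipschitz constant for the $g_i$ on $U$, the $h_j$ on $V$, and $f$ in each variable on $U\times V$.

**Theorem 4.3.** Let (A1) hold, and let $C$ and $D$ be bounded.

(a) If both systems satisfy the Slater condition and

$$r\gamma>s\Delta+(N-1)e^{-1-r\gamma},\tag{10}$$

then trial solutions exist and satisfy all constraints strictly. For any $r,s,\gamma,N$ and $\Delta\ge0$ satisfying the opposite strict inequality, there is a Slater problem with these constants whose trial solution is infeasible.

(b) Suppose that both systems satisfy (E), with constant $c$ on $U$ and $V$. If (10) holds and

$$c\rho\ge L\,[1+(\Delta+N)/\gamma],\tag{11}$$

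then trial solutions exist and are feasible.

(c) One number $\rho_0$ serves in Definition 2.1 for all admissible $f$ that are 1-Lipschitz in each variable if and only if both systems satisfy (E).

## 5. Rate of Convergence

For $(x,y)\in C\times D$, define the duality gap

$$\Gamma(x,y)=\sup_{y'\in D}f(x,y')-\inf_{x'\in C}f(x',y),$$

and let $f^*$ be the saddle value of Problem (P).

**Theorem 5.1.** Let $g$ and $h$ satisfy (Q), and let $f$ be admissible. There is a constant $K$, depending only on $f,g,h$, with the following property. If $\rho_k=r_k/s_k\to\infty$, then, for large $k$, every solution $(x_k,y_k)$ of Problem $(\mathrm P_{r_k,s_k})$ satisfies

$$|f(x_k,y_k)-f^*|\le\Gamma(x_k,y_k)\le K\,\frac{\log\rho_k}{r_k}.\tag{12}$$

Moreover, the distance from $(x_k,y_k)$ to $S$ tends to zero.

**Comment.** Theorem 5.1 of Ref. 1 bounds the first member of (12) by $(p+q)/s_k$. The constant $K$ depends on the data, but the order in (12) is smaller by the factor $(\log\rho_k)/\rho_k$. Once feasibility and bounded multiplier estimates are available, (12) follows by the usual Lagrangian argument; compare Ref. 3.

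The order is attained. For $f=-x$, $g=|x|-1$, and $h=|y|-1$, the trial solution is $(1-(\log\rho)/r,\,0)$.

## 6. Proofs of Theorems, Corollaries, and Lemmas

Statements about the second player follow from those about the first by considering $(y,x)\mapsto-f(x,y)$.

**Proof of Lemma 3.1.** The open set $W=\{x\mid g_j(x)<0,\ j\in J\}$ contains $x^0$ and lies in $C\cup\Omega$. By (Q1), $x^0$ is a local, hence global, minimizer of $G$. Since $G(x^0)=0$, we get $G\ge0$.

Suppose that $G(x)\le0$ and $g_j(x)\le0$ for $j\in J$. The points $(1-t)x+tx^0$, $0<t\le1$, lie in $W$ and satisfy $G\le0$. They belong to $C$ by (Q1), and so does their limit $x$. The reverse inclusion is clear. □

**Proof of Lemma 3.2.** (a) At a feasible point, $F$ and $\Phi^1$ have the same subdifferential in $x$ and the same superdifferential in $y$.

(b) Let $(x,y)$ and $(x',y')$ be trial solutions. The saddle points of a function form a product set, so both $x$ and $x'$ minimize $F(\cdot,y)$. If $g_i(x)\ne g_i(x')$ for some $i$, strict convexity of the exponential gives a smaller value at $(x+x')/2$, which is impossible.

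(c) Let $(x^*,y^*)$ be a feasible trial solution. By (a),

$$\Phi^1(x^*,y^*)+\rho G(x)\le\Phi^2(x,y^*)\le\Phi^2(x^*,y)\le\Phi^1(x^*,y^*)-\rho H(y).$$

Thus $G(x)+H(y)\le0$, and both terms are nonnegative by Lemma 3.1. □

**Proof of Lemma 3.3.** We may assume that (8) holds and that $\|v_k\|,\|w_k\|\le1$ for all $k$. Define affine functions

$$A_k(x)=c_k-\langle v_k,x-x_k\rangle,\qquad B_k(y)=c_k+\langle w_k,y-y_k\rangle,$$

where $c_k$ is chosen so that $A_k(\bar x)+B_k(\bar y)=0$. By (8), $A_k(\bar x)<0<B_k(\bar y)$. Also $c_k\to0$, so $A_k$ and $B_k$ tend to zero pointwise. For fixed $l$ and $k\to\infty$,

$$A_l(x_k)-B_k(y_l)\to A_l(\bar x)<0,\qquad A_k(x_l)-B_l(y_k)\to-B_l(\bar y)<0.$$

We can therefore extract a subsequence inductively and relabel it so that

$$A_l(x_k)\le B_k(y_l)\qquad\text{for all }k,l.\tag{13}$$

For $k=l$, both sides equal $c_k$.

For $\nu\ge1$, let $\alpha$ and $\beta$ range over the unit simplex of $\mathbb R^\nu$, and put

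$$f_\nu(x,y)=\min_\alpha\max_\beta\Big\{\sum_{k,l\le\nu}\alpha_k\beta_lA_l(x_k)+\Big\|x-\sum_{k\le\nu}\alpha_kx_k\Big\|-\Big\|y-\sum_{l\le\nu}\beta_ly_l\Big\|\Big\}.$$

The expression in braces is convex in $(x,\alpha)$ and concave in $(y,\beta)$. Hence $f_\nu$ is convex in $x$. The minimum and maximum can be exchanged by the minimax theorem, so $f_\nu$ is also concave in $y$.

Taking for $\beta$ the $l$th vertex and using $\|v_l\|\le1$, we obtain $f_\nu(x,y_l)\ge A_l(x)$ for $l\le\nu$. Taking for $\alpha$ the $k$th vertex and using (13) and $\|w_k\|\le1$, we obtain $f_\nu(x_k,y)\le B_k(y)$ for $k\le\nu$. In particular, $f_\nu(x_k,y_k)=c_k$.

Each $f_\nu$ is 1-Lipschitz in each variable, and

$$\big|f_\nu(x,y)-\|x\|+\|y\|\big|\le\kappa\tag{14}$$

for a constant $\kappa$ independent of $\nu,x,y$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a convex–concave function $f$ satisfying (9) and (14).

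By (14), $f(\cdot,y^0)$ and $-f(x^0,\cdot)$ tend to $+\infty$ at infinity. A continuous convex–concave function with this property has a saddle point on $C\times D$ (Ref. 14, Chapter 6, Proposition 2.2). Every saddle point $(x,y)$ satisfies $f(x,y^0)\le f(x^0,y)$, whence $\|x\|+\|y\|\le2\kappa+\|x^0\|+\|y^0\|$. Thus $f$ is admissible. □

**Proof of Theorem 4.1(a).** Let $f$ be admissible and let $\rho_k=r_k/s_k\to\infty$. Write $\Phi_k^\theta$ for the function (7) with parameters $r_k,s_k$. By Lemma 3.2, it suffices to find a feasible unconstrained saddle point of $\Phi^1_k$ for all large $k$.

Choose closed balls $B$ and $B'$ such that the interior of $B\times B'$ contains $S$ and $(x^0,y^0)$. Let $M$ be the oscillation of $f$ on $B\times B'$. In this proof, $L$ denotes a Lipschitz constant for $f$ and the constraint functions on a neighborhood of this set.

By Lemma 3.1 and compactness, there is $\delta_k>0$ such that

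$$x\in B,\quad G(x)\le\delta_k,\quad g_j(x)\le0\ (j\in J)\quad\Longrightarrow\quad\operatorname{dist}(x,C\cap B)\le1/r_k,\tag{15}$$

and such that the analogous implication holds for $y$. Let $(x_k,y_k)$ be a saddle point of $\Phi_k^1$ on the compact convex set

$$Z_k=\{x\in B\mid G(x)\le\delta_k\}\times\{y\in B'\mid H(y)\le\delta_k\}.$$

Put $\lambda_{jk}=\rho_ke^{r_kg_j(x_k)}$ for $j\in J$, and $\mu_{jk}=\rho_ke^{r_kh_j(y_k)}$ for $j\in J'$.

Since $G(x^0)<\delta_k$, the Kuhn–Tucker theorem gives $\hat\rho_k\ge\rho_k$ and subgradients $a_k\in\partial_xf(x_k,y_k)$, $u_k\in\partial G(x_k)$, $u_{jk}\in\partial g_j(x_k)$ such that

$$\Big\langle a_k+\hat\rho_ku_k+\sum_{j\in J}\lambda_{jk}u_{jk},\ x_k-x\Big\rangle\le0\qquad(x\in B).\tag{16}$$

For $x\in C$ we have $\langle u_k,x_k-x\rangle\ge G(x_k)\ge0$. Hence, for $x\in C\cap B$,

$$f(x_k,y_k)-f(x,y_k)+\rho_k\langle u_k,x_k-x\rangle+\sum_{j\in J}\lambda_{jk}\langle u_{jk},x_k-x\rangle\le0.\tag{17}$$

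**Claim 6.1.** Put $\Lambda=1+(M+p+q)/\gamma$. Then $\sum_J\lambda_{jk}\le\Lambda$ and $\sum_{J'}\mu_{jk}\le\Lambda$. If $\rho_k\ge e\Lambda$, then

$$-r_kg_j(x_k)\ge\log(\rho_k/\Lambda)\quad(j\in J),\qquad-r_kh_j(y_k)\ge\log(\rho_k/\Lambda)\quad(j\in J'),\tag{18}$$

$$\eta_k:=\sum_{j\in J}\lambda_{jk}|g_j(x_k)|+\sum_{j\in J'}\mu_{jk}|h_j(y_k)|\le(p+q)\Lambda\,\frac{\log\rho_k}{r_k}.\tag{19}$$

*Proof.* Taking $x=x^0$ in (17) gives $\sum_J\lambda_{jk}[g_j(x_k)+\gamma]\le M$. Since $te^t\ge-1/e$ and $s_k\ge1$, each product $\lambda_{jk}g_j(x_k)$ is at least $-1$. This bounds $\sum_J\lambda_{jk}$, and the other sum is treated in the same way.

Now $-r_kg_j(x_k)=\log(\rho_k/\lambda_{jk})$, which gives (18). The function $t\log(\rho_k/t)$ increases on $(0,\rho_k/e]$, and $\Lambda\ge1$. This gives (19). □

From now on, $k$ is so large that $\rho_k\ge e\Lambda$. By (15) and (18),

$$\operatorname{dist}(x_k,C\cap B)\le1/r_k,\qquad\operatorname{dist}(y_k,D\cap B')\le1/r_k.\tag{20}$$

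The counterpart of (17) for the second player implies

$$f(x_k,y)-f(x_k,y_k)\le\sum_{j\in J'}\mu_{jk}|h_j(y_k)|\qquad(y\in D\cap B').$$

Adding this to (17) and using (4), we obtain, for $x\in C\cap B$ and $y\in D\cap B'$,

$$f(x_k,y)-f(x,y_k)+\rho_k\langle u_k,x_k-x\rangle+\sum_{j\in J}\lambda_{jk}b_j(x_k,x)\le\eta_k.\tag{21}$$

The last two terms on the left are nonnegative. Also $\eta_k\to0$, because $r_k\ge\rho_k$.

**Claim 6.2.** Every accumulation point of $(x_k,y_k)$ belongs to $S$. In particular, $(x_k,y_k)$ is interior to $B\times B'$ for large $k$.

*Proof.* By (20) and (21), every accumulation point belongs to the set $S_1$ of saddle points of $f$ on $(C\cap B)\times(D\cap B')$. This set is convex and contains $S$. Local minimizers of convex functions are global, so $S=S_1\cap\operatorname{int}(B\times B')$. Thus $S$ is nonempty, closed, and relatively open in the connected set $S_1$. Hence $S=S_1$. □

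**Claim 6.3.** For large $k$, $(x_k,y_k)\in C\times D$.

*Proof.* By symmetry, it is enough to exclude that $x_k\notin C$ along a subsequence. We may assume that this subsequence converges to $(\bar x,\bar y)\in S$. By (18), $x_k\in\Omega$. Since $x_k$ is interior to $B$, the first vector in (16) is zero, and so

$$\|u_k\|\le L(1+\Lambda)/\rho_k\to0.$$

The saddle point inequalities and (20) give $f(x_k,\bar y)-f(\bar x,y_k)\ge-2L/r_k$. Insert $(x,y)=(\bar x,\bar y)$ in (21) and multiply by $s_k$. Writing $d_j=d_j(x_k)$ and $b_j=b_j(x_k,\bar x)$, we find

$$r_k\langle u_k,x_k-\bar x\rangle+\sum_{j\in J}r_ke^{-r_kd_j}b_j\le\varepsilon_k:=\frac{r_k\eta_k+2L}{\rho_k}.\tag{22}$$

By (19), $\varepsilon_k\to0$.

Fix $j\in J$ and put $T=r_kd_j$. Then $T\to\infty$ by (18), and $b_j/d_j\le\varepsilon_ke^T/T$ by (22). Hence $\log(e+b_j/d_j)\le T$ for large $k$. It follows that $R(x_k,\bar x)\le r_k$, and (22) yields

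$$0\le R(x_k,\bar x)\langle u_k,x_k-\bar x\rangle\le\varepsilon_k.$$

Thus (6) holds, contrary to (Q2). □

By Claims 6.2 and 6.3, for large $k$ the point $(x_k,y_k)$ is feasible and interior to $Z_k$. It is therefore an unconstrained saddle point of $\Phi^1_k$. This proves part (a). □

**Proof of Theorem 4.1(b).** Assume (FF).

**Claim 6.4.** Let $a\in\mathbb R^n$, and let $\rho\ge1$ be at least the threshold $\rho_0$ of the admissible function $f(x,y)=\|x-a\|-\|y-y^0\|$. Then

$$\operatorname{dist}(a,C)\le\|x-a\|+\rho G(x)\qquad\text{whenever }g_j(x)\le0\text{ for all }j\in J.\tag{23}$$

*Proof.* Let $s\ge1$ and $r=\rho s$. By Lemma 3.2(a), some $z\in C$ minimizes

$$\|\cdot-a\|+\rho G+s^{-1}\sum_{j\in J}e^{rg_j}$$

on $\mathbb R^n$. Comparing the values at $z$ and $x$ gives $\|z-a\|\le\|x-a\|+\rho G(x)+p/s$. Let $s\to\infty$. □

Taking $x=a\in\Omega$ in (23) proves (Q1) for $g$, and (Q1) for $h$ follows by symmetry. In particular, $G,H\ge0$.

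Now let $h$ contain a proper inequality, and suppose that a sequence satisfying (6) exists. Put $R_k=R(x_k,\bar x)$. After passing to a subsequence, we have

$$\|u_k\|\le k^{-2},\qquad R_k\langle u_k,x_k-\bar x\rangle\le k^{-4}.$$

Choose

$$s_k=R_k,\qquad r_k=kR_k,\qquad\rho_k=k.$$

Then $\Phi_k^2(x,y)=f(x,y)+P_k(x)-P'_k(y)$ for any payoff $f$, where

$$P_k=2kG+s_k^{-1}\sum_{j\in J}e^{r_kg_j},\qquad P_k'=2kH+s_k^{-1}\sum_{j\in J'}e^{r_kh_j}.$$

**Claim 6.5.** There are $v_k\in\partial P_k(x_k)$ such that $v_k\to0$ and, for $k\ge2$,

$$r_k\langle v_k,x_k-\bar x\rangle\le2k^{-2}+pk^2e^{-k/2}.\tag{24}$$

*Proof.* Write $d_j=d_j(x_k)$ and $b_j=b_j(x_k,\bar x)$. Let $u_{jk}\in\partial g_j(x_k)$ attain the minimum in (4), and set

$$v_k=2ku_k+\sum_{j\in J}\lambda_{jk}u_{jk},\qquad\lambda_{jk}=ke^{-r_kd_j}.$$

By (5), the number $T=r_kd_j$ satisfies $T\ge k\log(e+b_j/d_j)\ge k$. Thus $\lambda_{jk}\le ke^{-k}$. The vectors $u_{jk}$ are bounded, so $v_k\to0$.

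For $k\ge2$, we also have $b_j/d_j\le e^{T/2}$. Since $Te^{-T/2}$ decreases for $T\ge2$,

$$r_k\lambda_{jk}\langle u_{jk},x_k-\bar x\rangle\le r_k\lambda_{jk}b_j=kTe^{-T}\frac{b_j}{d_j}\le kTe^{-T/2}\le k^2e^{-k/2}.$$

Finally, $2kr_k\langle u_k,x_k-\bar x\rangle\le2k^{-2}$. □

**Claim 6.6.** There are $\bar y\in D$ and, for large $k$, points $y_k\in D$ and vectors $w_k\in\partial P'_k(y_k)$ such that $y_k\to\bar y$, $w_k\to0$, and

$$r_k\langle w_k,y_k-\bar y\rangle\le-c_0\,\frac{\log k}{k}\tag{25}$$

for a constant $c_0>0$.

*Proof.* Choose $\bar y\in D$ at which a proper inequality is active. Its index belongs to $J'$. The function

$$\psi(t)=\max_{j\in J'}h_j\big(\bar y+t(y^0-\bar y)\big)$$

is convex and vanishes at zero. By (2), there is $\ell>0$ such that $-\ell t\le\psi(t)\le-\gamma t$ on $[0,1]$.

Since $r_k\ge k$, for large $k$ there is $t_k\in(0,1)$ with $\psi(t_k)=-2(\log k)/r_k$. Then $t_k\to0$ and $r_kt_k\ge2(\log k)/\ell$. Put

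$$y_k=\bar y+t_k(y^0-\bar y),\qquad\mu_{jk}=ke^{r_kh_j(y_k)},\qquad w_k=\sum_{j\in J'}\mu_{jk}w_{jk},$$

where $w_{jk}\in\partial h_j(y_k)$. As $H\ge0=H(y_k)$, we have $0\in\partial H(y_k)$, and so $w_k\in\partial P_k'(y_k)$. The largest of the $\mu_{jk}$ equals $1/k$, so $w_k\to0$.

For each $j\in J'$ we have $r_k|h_j(y_k)|\ge2\log k$. Since $te^{-t}$ decreases for $t\ge1$, it follows that $\mu_{jk}|h_j(y_k)|\le2(\log k)/(kr_k)$. The subgradient inequality now gives, for large $k$,

$$(1-t_k)\langle w_k,y^0-\bar y\rangle=\langle w_k,y^0-y_k\rangle\le\sum_{j\in J'}\mu_{jk}\big(|h_j(y_k)|-\gamma\big)\le\frac{2q\log k}{kr_k}-\frac\gamma k\le-\frac{\gamma}{2k}.$$

Hence $\langle w_k,y^0-\bar y\rangle\le-\gamma/(2k)$. Multiplying by $r_kt_k$ proves (25) with $c_0=\gamma/\ell$. □

Inequalities (24) and (25) imply (8) for large $k$. Let $f$ be the admissible function given by Lemma 3.3. By (9) and the choice of $v_k$ and $w_k$, the point $(x_k,y_k)$ is an unconstrained saddle point of $\Phi_k^2$ for infinitely many $k$.

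Since $\rho_k\to\infty$, property (FF) and Lemma 3.2(c) give $G(x_k)=0$ for all large such $k$. But $x_k\in\Omega$, which contradicts (Q1). Therefore (Q2) holds. □

**Proof of Corollary 4.1.** The system $h$ satisfies (Q) and contains a proper inequality, so Theorem 4.1 gives the equivalence. For the second assertion, pair any system satisfying the given condition with $h(y)=|y|-1$. □

**Proof of Theorem 4.2.** Sufficiency of (E) follows from Theorem 4.1(a).

For necessity, we use the following theorem of Li (Ref. 10). Let a nonempty set $C\subset\mathbb R^n$ be defined by finitely many inequalities $\phi_l\le0$, with $\phi_l$ differentiable and convex. Suppose that, at every $z\in C$, the normal cone to $C$ is generated by the gradients of the active $\phi_l$. Then every point of $C$ has a neighborhood on which $\operatorname{dist}(\cdot,C)$ is at most a constant times $\max\{0,\max_l\phi_l\}$. By compactness, such an estimate then holds on every bounded set.

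Assume (FF), so that (Q1) holds. The function $G$ is again a finite maximum of differentiable convex functions. Let the $\phi_l$ be the pieces of $G$ and of the $g_j$, $j\in J$. By Lemma 3.1, they define $C$.

Let $v$ be a unit normal to $C$ at $z$, and apply Claim 6.4 with $a=z+v$. It shows that $z$ minimizes $\|\cdot-a\|+\rho G$ subject to $g_j\le0$, $j\in J$. These constraints hold strictly at $x^0$, so there are $\lambda_j\ge0$ such that

$$v\in\rho\,\partial G(z)+\sum_{j\in J,\ g_j(z)=0}\lambda_j\partial g_j(z).$$

Every vector on the right is a nonnegative combination of gradients of pieces that vanish at $z$. Li's theorem therefore applies. Since $\max_l\phi_l=G$ on $\Omega$, we obtain (E).

Now let all constraints be differentiable. The set $\{g_j\le0,\ j\in J\}$ is the closure of $\{g_j<0,\ j\in J\}$, so it equals $C$ exactly when $\Omega$ is empty. In that case (E) is trivial.

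Conversely, suppose that (E), and hence (Q), holds and that $a\in\Omega$. Let $\bar x$ be the last point of $C$ on the segment from $x^0$ to $a$. The points $x$ of the segment beyond $\bar x$ lie in $\Omega$. As they tend to $\bar x$, the number $R(x,\bar x)$ stays bounded, because $g_j(\bar x)<0$ for $j\in J$. Also $\nabla G(x)\to\nabla G(\bar x)=0$, because $\bar x$ minimizes $G$. This contradicts (Q2). □

**Proof of Theorem 4.3.** Let $(x,y)$ be a saddle point of $F$ on the compact set $C\times D$. Put

$$\lambda_j=\rho e^{rg_j(x)},\qquad\phi=f(\cdot,y)+\sum_{j\in J}\lambda_jg_j.$$

The convex functions $F(\cdot,y)$ and $\phi+\rho G$ have the same subdifferential at $x$. Hence $x$ minimizes $\phi$ on $C$, and comparison with $x^0$ gives

$$\sum_{j\in J}\lambda_j[g_j(x)+\gamma]\le\Delta.\tag{26}$$

With $\tau=r[g_j(x)+\gamma]$, the $j$th term equals $s^{-1}e^{-r\gamma}\tau e^\tau$, which is at least $-s^{-1}e^{-1-r\gamma}$. If $g_j(x)=0$, this term equals $r\gamma/s$. Thus (10) and (26) force $g_j(x)<0$ for all $j\in J$. Likewise, $h_j(y)<0$ for all $j\in J'$.

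(a) Under the Slater condition, $(x,y)$ is interior to $C\times D$ and is therefore a trial solution. Lemma 3.2(b) gives the first assertion.

For the second, take $n=m=1$, $x^0=y^0=0$, and

$$f=-\Delta x,\qquad g_1=\gamma(|x|-1),\qquad g_j=-\gamma-x/r\quad(2\le j\le N),\qquad h_1=\gamma(|y|-1).$$

These data have the prescribed constants. The function $F(\cdot,y)$ is coercive, and its derivative at $x=1$ is

$$-\Delta+s^{-1}\big[r\gamma-(N-1)e^{-1-r\gamma}\big]<0.$$

Its minimizer therefore exceeds one and is infeasible.

(b) As in Claim 6.1, (26) gives $\sum_J\lambda_j\le(\Delta+N)/\gamma$. By (11), $\phi$ is Lipschitz on $U$ with constant $c\rho$. Every $x'$ near $x$ belongs to $U\cap(C\cup\Omega)$. If $z$ is its projection onto $C$, then

$$\phi(x')+\rho G(x')\ge\phi(z)-c\rho\|x'-z\|+c\rho\|x'-z\|\ge\phi(x).$$

Thus $x$ minimizes $\phi+\rho G$, and hence $F(\cdot,y)$, on $\mathbb R^n$. The same argument applies to $y$, and Lemma 3.2(b) completes the proof.

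(c) For 1-Lipschitz payoffs, $\Delta$ and $L$ can be chosen independently of $f$. Since $s\ge1$, (10) holds as soon as $\rho\gamma>\Delta+N$. So (E) gives a common threshold by (b). Conversely, a common threshold makes $\rho$ in (23) independent of $a$. Taking $x=a\in\Omega$ gives (E) with $c=1/\rho$. □

**Verification of Example 4.2.** Put $\chi(\xi)=2\sqrt{1+\xi^2}-2$, so that $\xi^2=\chi+\chi^2/4$. The inequalities $g_2,g_3\le0$ imply $|\xi|<1/2$. We have $g_1\ge0$ and

$$2t\xi-t^2-\zeta=\xi^2-\zeta-(\xi-t)^2.$$

Hence $C$ is as stated, $G=g_1$, $J=\{2,3\}$, and

$$\Omega=\{\chi(\xi)<\zeta<\min(\xi^2,1/9)\}.$$

The choice $t=\xi$ shows that (Q1) holds.

At a boundary point $(\xi,\xi^2)$ with $\xi\ne0$, the set $\partial g_1$ contains a positive multiple of the normal $(2\xi,-1)$. At the origin, $g_2$ is active and has gradient $(0,-1)$. On the upper edge, $g_3$ is active. Every normal cone to $C$ is thus generated by subgradients of active constraints, which gives the existence of multipliers.

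Let $x\in\Omega$. Every maximizing $t$ in the definition of $g_1(x)$ satisfies

$$(\xi-t)^2<\xi^2-\zeta<\xi^4/4,$$

and every $u\in\partial G(x)$ is a convex combination of the corresponding vectors $\sigma(t)(2t,-1)$. Hence $u\to0$ if and only if $x\to0$. In particular, (E) fails, and only $\bar x=0$ has to be examined in (Q2).

As $\xi\to0$, uniformly in $\zeta$ and $u$,

$$\langle u,x\rangle\sim\xi^4|\log|\xi||^{-\alpha},\qquad b_2(x,0)=\xi\chi'(\xi)-\chi(\xi)\sim\xi^2.$$

For fixed small $\xi\ne0$, the number $d_2(x)$ ranges over $(0,\chi^2/4)$, and $\chi^2/4\sim\xi^4/4$. The term $j=2$ in (5) decreases with $d_2$, while the term $j=3$ stays bounded. Therefore

$$\inf_{\zeta,\,u}R(x,0)\langle u,x\rangle\sim8\,|\log|\xi||^{1-\alpha}.$$

So (Q) holds exactly when $\alpha\le1$, and Corollary 4.1 applies. □

**Verification of Remark 4.1.** The function $\tilde g$ is nonnegative and vanishes on $C$. For this system, $J$ is empty and $R=1$. On the open set $\Omega$ of Example 4.2 we have $\tilde g=g_1$, so (Q2) fails at the origin.

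At each $z\in C$, the convex set $\partial\tilde g(z)$ contains zero and generates the normal cone. With $h(y)=|y|$, each solution of Problem (P) is therefore an unconstrained saddle point of $\Phi^1=f+\rho(\tilde g-h)$ for all large $\rho$. Lemma 3.2 gives (FF). □

**Proof of Theorem 5.1.** Let $(x,y)$ be a feasible trial solution and put $\lambda_i=\rho e^{rg_i(x)}$. Then $x$ minimizes $f(\cdot,y)+\sum_i\lambda_ig_i$ on $\mathbb R^n$. Consequently,

$$f(x,y)-\inf_{x'\in C}f(x',y)\le\sum_{j\in J}\lambda_j|g_j(x)|.$$

Add the corresponding inequality for the second player. The resulting bound on $\Gamma(x,y)$ depends only on $r$, $s$, and the constraint values. By Lemma 3.2(b), for large $k$ it equals the number $\eta_k$ of Claim 6.1. Thus (19) gives the second inequality in (12), with $K=(p+q)\Lambda$. The first holds because both $f(x,y)$ and $f^*$ lie between $\inf_Cf(\cdot,y)$ and $\sup_Df(x,\cdot)$.

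Finally, $\Gamma$ is nonnegative, convex, and lower semicontinuous on $C\times D$, and its zero set is the nonempty compact set $S$. All its level sets are therefore compact (Ref. 12, Corollary 8.7.1). Since $\Gamma(x_k,y_k)\to0$, the sequence is bounded and all its accumulation points belong to $S$. □

## 7. Conclusions

The finite feasibility theorem of Strodiot and Nguyen remains true when the Slater condition is replaced by (Q) and the feasible sets are allowed to be unbounded, provided that the set of saddle points is nonempty and bounded. No weaker condition imposed separately on the two players suffices, in the sense of Corollary 4.1. The error bound (E) is the exact condition for piecewise smooth constraints. For bounded feasible sets, it is also the exact condition for a threshold that is uniform over 1-Lipschitz payoffs.

We have not characterized every individual pair of systems. When one player has no proper inequality and the constraints are not piecewise smooth, (Q) remains sufficient and (Q1) remains necessary, but Remark 4.1 shows that the other player need not satisfy (Q2).
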